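\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}

\title{Removing Gamma-mixture contamination from a Weibull tail:\\ minimax rates and exact efficiency for tail coefficients above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the coefficient $\alpha$ of an exact Weibull tail $\exp\{-cx^\alpha\}$, with $c$ unknown, when a proportion $\eps$ of the sample comes from an unknown mixture of Gamma laws whose shapes have a known bound. Every completely monotone density is such a mixture. For $\alpha>1$ we show that the contamination bias can be removed, and we determine the price in local minimax risk. For fixed $\eps\in(0,1)$ the optimal rate is $n^{-(1-1/\alpha)/2}$ times an explicit power of $\ln n$. For $\eps=n^{-a}$, $0<a<1/2$, the optimal exponent is given by an obstacle problem in a half-plane. The $\sqrt n$-rate survives if and only if $\eps\le n^{-1/2}\exp\{O((\ln n)^{1-1/\alpha})\}$. In that range the asymptotic minimax variance is exactly that of maximum likelihood on a clean sample, left-truncated at an explicit point. The restriction on $\alpha$ is needed: at fixed $\eps$ there is no polynomial rate for $\alpha=1$, and $\alpha<1$ is not identifiable.

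\medskip\noindent{\bf Keywords}: Weibull tail coefficient; contamination; minimax rate; left truncation; asymptotic relative efficiency; Mellin transform

\noindent{\bf Mathematics Subject Classification (2020)}: 62G32, 62F35, 62C20, 31A15
\end{abstract}

\section{Introduction}

Tail parameters are sensitive to the part of a sample that is most likely to contain outliers. The usual remedy is to bound or down-weight the contribution of each observation, see e.g.\ \citet{Huber}, \citet{BS} and \citet{GGR}. This keeps the bias bounded, but the bias does not vanish as the sample grows. The present paper asks when it can be removed, and how much precision the removal costs.

A distribution $F$ is of Weibull type if $-\ln\bar F$ is regularly varying with index $\alpha>0$, where $\bar F=1-F$. We call $\alpha$ the Weibull tail coefficient. Estimators built from the top order statistics typically converge at logarithmic rates (cf.\ \citealp{Girard,GG,DGGG}). \citet{GL} started instead from the exact model
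\[
\bar F_W(x;\alpha,c)=\exp\{-cx^\alpha\},\qquad x>0,
\]
with $c$ known, and applied a clipped score to a left-truncated or censored sample. Their $M$-estimators converge at the $\sqrt n$-rate, but off the model the limit may differ from $\alpha$. They regard this loss of consistency as the price of robustness.

Against arbitrary contamination that price is unavoidable, because two nearby Weibull laws can be contaminated into the same law. However, all the contaminants examined by \citet{GL} are Gamma laws of bounded shape. We take this feature as the model. For a known $k\ge1$, let $\GG_k$ be the set of all mixtures of Gamma laws with shapes in $(0,k]$ and arbitrary scales. We observe an independent sample $X_1,\dots,X_n$ from
\begin{equation}\label{model}
P=(1-\eps)F_W(\cdot\,;\alpha,c)+\eps G,\qquad G\in\GG_k,
\end{equation}
where $\alpha,c,\eps$ and $G$ are unknown. No moment or support condition is imposed on the mixing law. The smallest class, $\GG_1$, consists of all completely monotone densities. It includes the generalized Pareto laws with nonnegative index and the Weibull laws with shape at most one. If $\alpha>1$, then every $G\in\GG_k$ has a heavier tail than $F_W$, so the tail of interest is hidden beneath that of the outliers.

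The first part of the next lemma states the difficulty, and the second gives the two properties that overcome it. Write $\HH=\{z:\Re z>0\}$.

\begin{lemma}\label{L1}
(i) Let $\eps>0$ and let $\psi$ be bounded and measurable. If $\psi$ has mean zero under $F_W$ and under \eqref{model} for every exponential law $G$, then $\psi=0$ almost everywhere.

(ii) For $G\in\GG_k$, the function $\bar G$ extends holomorphically to $\HH$, and
\begin{equation}\label{two}
|\bar G(z)|\le\Big(\frac{|z|}{\Re z}\Big)^k,\quad z\in\HH,\qquad
\Big|\int x^{it}\,dG(x)\Big|\le\frac{|\Gamma(k+it)|}{\Gamma(k)},\quad t\in\RR.
\end{equation}
\end{lemma}

Thus no fixed bounded psi-function is unbiased in \eqref{model}. We let it oscillate faster as $n$ grows, or we estimate its bias and subtract it. Throughout, $L=\ln n$, $P_n$ is the empirical law, and $1<\underline\alpha<\overline\alpha$ are given.

\begin{definition}\label{D1}
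(a) Let $t_n>0$ solve $|\Gamma(k+it_n)|=\Gamma(k)/\sqrt n$, and put $M_n(t)=n^{-1}\sum_jX_j^{it}$. The \emph{Mellin estimator} $\hat\alpha_n$ is the solution in $[\underline\alpha,\overline\alpha]$ of
\begin{equation}\label{mellin}
\frac{\sinh(\pi(t_n+1)/\alpha)}{\sinh(\pi t_n/\alpha)}=\frac{(t_n+1)|M_n(t_n)|^2}{t_n|M_n(t_n+1)|^2}.
\end{equation}
The left side is strictly decreasing in $\alpha$. If there is no solution, take the endpoint at which the two sides are closest.

(b) Fix $x_0\ge0$ and a compact box $\KK\subset(0,\infty)^2\times[\underline\alpha,\overline\alpha]$. Consider all $(A,c,\alpha)\in\KK$, $\eps\in[0,1]$ and $G\in\GG_k$ with
\begin{equation}\label{band}
\sup_{x>x_0}\Big|\big(Ae^{-cx^\alpha}+\eps\bar G(x)\big)^{1/2}-\bar P_n(x)^{1/2}\Big|<\frac L{\sqrt n}.
\end{equation}
The \emph{least contaminated fit} $(A^*,c^*,\alpha^*,\eps^*,G^*)$ is one of these whose $\eps$ is within $1/n$ of the infimum, or a fixed candidate if there is none. Since \eqref{band} is an open condition, the fit can be chosen measurably from a countable dense set.

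(c) For $\psi\in C_c^\infty(0,\infty)$ and the fit with $x_0=0$, put $\psi^*(x)=\psi(c^*x^{\alpha^*})$. The \emph{corrected $M$-estimator} is
\[
\tilde\alpha_n=\alpha^*+\alpha^*\Big\{\frac1n\sum_{j=1}^n\psi^*(X_j)-\eps^*\int\psi^*\,dG^*\Big\}.
\]
\end{definition}

In Section \ref{S2} we find the optimal rates for $\alpha>1$. At any fixed $\eps\in(0,1)$, even when outliers form the majority, $\hat\alpha_n$ converges polynomially and is optimal up to a constant (Theorem \ref{T1}). This fails for $\alpha\le1$ (Theorem \ref{T2}). For $\eps=n^{-a}$ with $a<1/2$, the estimator $\alpha^*$ attains the optimal exponent without knowledge of $a$. It does so even if the law is arbitrary on $[0,x_0]$ (Theorem \ref{T3}).

In Section \ref{S3} we determine, again for $\alpha>1$, how much contamination is compatible with the $\sqrt n$-rate, and we compute the best possible efficiency (Theorem \ref{T4}). \citet{GL} used left truncation to deal with a non-monotone score. Here it comes out of the information bound: the contamination destroys the information below an explicit point and leaves the information in the truncated sample intact.

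The closest earlier work that we know concerns Gaussian mixtures. \citet{JC} estimate a null component from the empirical characteristic function at a growing frequency, and \citet{BM} estimate a noise scale in this way. The estimator $\hat\alpha_n$ is the Mellin version of that idea. Sharp results for contamination by Gaussian location mixtures are due to \citet{KG} and \citet{WCG}; in that model the estimation rates at fixed $\eps$ are logarithmic. \citet{Ish} obtains optimal rates for Weibull mixtures in which all components share the unknown shape and the mixing law satisfies a moment condition. Definition \ref{D1}(b) follows the minimum distance and neighbourhood procedures of \citet{DL} and \citet{Don}. Harmonic measure is the standard tool for the stability of analytic continuation, see \citet{Tre}, and \citet{BG} treat the extrapolation of completely monotone functions. Obstacle problems play a role similar to ours in weighted polynomial approximation \citep{ST}. To our knowledge, the rates and the efficiency bound for \eqref{model} are new.

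All results assume that the clean tail is exactly Weibull, at least beyond $x_0$. A general slowly varying factor is not covered. The results are asymptotic, and we make no claim about the cost of computing the fit. The proofs are collected in Section \ref{S4}.

\section{Asymptotic results}\label{S2}

Limits are taken as $n\to\infty$, and $\asymp$ denotes equality up to positive constant factors. Because the rates depend on $\alpha$, we fix $\alpha_0$, write $\theta=1/\alpha_0$, and study the local minimax risk
\begin{equation}\label{risk}
R_n(\eps)=\inf_{T_n}\ \sup\ \big\{E(T_n-\alpha)^2\big\}^{1/2}.
\end{equation}
The infimum is over all estimators. The supremum is over the laws \eqref{model} with $|\alpha-\alpha_0|\le1/L$, $|\ln c|\le1$, $G\in\GG_k$ and contamination proportion at most $\eps$. Whenever the estimators of Definition \ref{D1} are used, we assume that $\underline\alpha<\alpha_0<\overline\alpha$ and that $\KK$ contains the true triples $(1-\eps,c,\alpha)$. Neither $\hat\alpha_n$ nor $\alpha^*$ uses $\alpha_0$.

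\begin{theorem}\label{T1}
Let $\alpha_0>1$, $k\ge1$ and $\eps\in(0,1)$ be fixed, and put
\[
r_n(\alpha)=n^{-(1-1/\alpha)/2}\,(\ln n)^{(k-1/2)/\alpha-1/2}.
\]
Then $R_n(\eps)\asymp r_n(\alpha_0)$. Moreover, $E(\hat\alpha_n-\alpha)^2\le Cr_n(\alpha)^2$ uniformly over $\alpha\in[\underline\alpha,\overline\alpha]$, $c>0$, $G\in\GG_k$ and contamination proportions at most $\eps$.
\end{theorem}

\begin{theorem}\label{T2}
Let $k\ge1$ and $\eps\in(0,1)$ be fixed.

(i) If $\alpha_0=1$, then $\liminf R_n(\eps)\ln n>0$.

(ii) If $\alpha_0<1$, then for every $\alpha$ close enough to $\alpha_0$, some law has representations \eqref{model} with both coefficients $\alpha_0$ and $\alpha$, with $c=1$ and with contamination proportion at most $\eps$.
\end{theorem}

\begin{remark}
The simulations of \citet{GL} use a contaminant in $\GG_1$ and $\alpha\in\{1,2\}$. Suppose that $c$ is unknown and that the contaminant is only known to lie in $\GG_1$. Then the optimal rate is $(n\ln n)^{-1/4}$ at $\alpha=2$, and it is no better than $1/\ln n$ at $\alpha=1$.
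\end{remark}

Next let $\alpha_0>1$ and $\eps=n^{-a}$, with $0\le a\le1/2$. At the point $x=\xi(L/c)^\theta$ the clean tail equals $n^{-\xi^{\alpha_0}}$, and the standard deviation of $\bar P_n(x)$ is at most of order $n^{-N_a(\xi)}$, where
\[
N_a(\xi)=\tfrac12+\tfrac12\min(\xi^{\alpha_0},a).
\]
The difference of two contaminants is holomorphic on $\HH$ and of order $n^{-a}$. If it stays below the sampling error on the real axis, then it is at most about $n^{-U_a}$ on $\HH$, where $U_a$ solves the obstacle problem
\begin{equation}\label{obst}
U_a=\inf\big\{W:\ W\text{ superharmonic on }\HH,\ \ W\ge a\text{ on }\HH,\ \ W\ge N_a\text{ on }(0,\infty)\big\}.
\end{equation}
For $\ell<1/2$, let $\Omega_\ell$ be the connected component of $\{\zeta\in\HH:U_a(\zeta)-\Re\zeta^{\alpha_0}>\ell\}$ that contains all small positive numbers. Define
\begin{equation}\label{gamma}
\gamma(a)=\sup\big\{\ell<1/2:\ \Omega_\ell\text{ meets the ray }\arg\zeta=\pi\theta/2\big\}.
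\end{equation}
This is the height of the highest pass from the beginning of the positive axis to the ray on which the Weibull tail stops decaying.

\begin{theorem}\label{T3}
Let $\alpha_0>1$, $k\ge1$, $0\le a<1/2$, and let $\eps_n=n^{-a+o(1)}$ be bounded away from one. Then
\[
R_n(\eps_n)=n^{-\gamma(a)+o(1)}.
\]
The estimator $\alpha^*$ attains this rate. It does so uniformly over all laws $P$ that are arbitrary on $[0,x_0]$ and satisfy
\begin{equation}\label{tail}
\bar P(x)=Ae^{-cx^\alpha}+\eps\bar G(x),\quad x>x_0,\qquad (A,c,\alpha)\in\KK,\quad G\in\GG_k,
\end{equation}
with $|\alpha-\alpha_0|\le1/L$ and $0\le\eps\le\eps_n$. The exponent satisfies
\begin{equation}\label{props}
\gamma(0)=\frac{1-\theta}2,\qquad \gamma(a)\ge\frac{1-\theta}2+\theta a,\qquad \frac12-\gamma(a)\asymp\Big(\frac12-a\Big)^{\alpha_0},
\end{equation}
where the constants in the last relation depend only on $\alpha_0$.
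\end{theorem}

\begin{remark}
(i) The lower bound is proved with $c=1$ fixed, so knowing $c$ does not improve the exponent. Neither $k$ nor $x_0$ affects it.

(ii) One might expect $\gamma$ to interpolate linearly between $(1-\theta)/2$ at $a=0$ and $1/2$ at $a=1/2$. The last relation in \eqref{props} shows that it does not. Rare outliers produce little sampling noise far in the tail, where they are seen almost free of clean data, and this information can be carried back towards the centre.
\end{remark}

\section{Robustness}\label{S3}

Under arbitrary contamination the $\sqrt n$-rate requires $\eps=O(n^{-1/2})$, which is the setting of infinitesimal robustness (cf.\ \citealp{KRR}). By Theorem \ref{T3}, this range cannot be enlarged by a power of $n$ in model \eqref{model}. We now show that it grows by more than any power of $\ln n$, and we compute the efficiency that remains. For $\alpha_0>1$ and $\tau\ge0$, put
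\begin{align}
K&=\max_{\xi>0}\ \frac1{2\xi}\int_0^\infty\min\Big\{(\xi\cosh t)^{\alpha_0},\frac12\Big\}\frac{dt}{\cosh^2t},\label{K}\\
J(\tau)&=\min_{d_0,d_1\in\RR}\int_\tau^\infty\big\{(1-t)\ln t-d_0-d_1t\big\}^2e^{-t}\,dt.\notag
\end{align}
Suppose that a clean Weibull sample is left-truncated at $cx^{\alpha_0}=\tau$ and that $c$ is unknown. Then $J(\tau)/\alpha_0^2$ is the efficient Fisher information for $\alpha$, per observation of the original sample. The function $J$ decreases strictly from $J(0)=\pi^2/6$ to $J(\infty)=0$.

\begin{theorem}\label{T4}
Let $\alpha_0>1$ and $k\ge1$, and suppose that
\[
\frac{\max\{\ln(\eps_n\sqrt n),0\}}{(\ln n)^{1-1/\alpha_0}}\to b\in[0,\infty].
\]
Then
\begin{equation}\label{eff}
nR_n(\eps_n)^2\to\frac{\alpha_0^2}{J(\tau)},\qquad \tau=(b/K)^{\alpha_0}.
\end{equation}
Let further $b<\infty$, and let $\psi\in C_c^\infty(\tau,\infty)$ satisfy
\begin{equation}\label{psi}
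\int\psi(t)e^{-t}dt=\int\psi(t)te^{-t}dt=0,\qquad\int\psi(t)(1-t)(\ln t)e^{-t}dt=1.
\end{equation}
Put $\sigma_\psi^2=\alpha_0^2\int\psi(t)^2e^{-t}dt$. Uniformly over the laws in $R_n(\eps_n)$,
\[
\sqrt n(\tilde\alpha_n-\alpha)\stackrel d\to N(0,\sigma_\psi^2),\qquad nE(\tilde\alpha_n-\alpha)^2\to\sigma_\psi^2,
\]
and the infimum of $\sigma^2_\psi$ over such $\psi$ equals the limit in \eqref{eff}.
\end{theorem}

\begin{remark}
Relative to maximum likelihood on a complete clean sample, the best asymptotic relative efficiency is therefore
\[
AEFF(b)=\frac6{\pi^2}\,J\big((b/K)^{\alpha_0}\big).
\]
The theorem also holds along subsequences. Hence the $\sqrt n$-rate is attainable if and only if $\eps_n\le n^{-1/2}\exp\{O(L^{1-\theta})\}$, and full efficiency is attainable if and only if $\eps_n\le n^{-1/2}\exp\{o(L^{1-\theta})\}$. For $\alpha_0=2$, the substitution $\xi=1/(\sqrt2\cosh s)$ gives $K=2^{-3/2}\max_{s\ge0}(s/\cosh s+e^{-s})\approx0.373$, so that $\tau\approx7.18\,b^2$.
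\end{remark}

\section{Proofs}\label{S4}

The letters $C$ and $\delta$ denote large and small positive constants, and $\br w=(1+|w|^2)^{1/2}$. We use the extended minimum principle, the two-constants theorem and the Brelot--Cartan theorem as in \citet{Ran}.

The lower bounds are proved for $Y=\ln X$, with the convention $\wh f(t)=\int e^{ity}f(y)dy$. Under $F_W(\cdot\,;\alpha_0,1)$, the density of $Y$ and its transform are
\[
f(y)=\alpha_0e^{\alpha_0y}\exp\{-e^{\alpha_0y}\},\qquad\wh f(t)=\Gamma(1+it\theta).
\]
Let $\kappa_k$ be the density of the logarithm of a standard Gamma variable with shape $k$, so that $\wh\kappa_k(t)=\Gamma(k+it)/\Gamma(k)$. For every probability measure $\mu$, the density $\kappa_k*\mu$ corresponds to a law in $\GG_k$. The standard Cauchy density $\pi_0$ satisfies $\kappa_k*\pi_0(y)\ge\delta\br y^{-2}$. Recall that
\begin{equation}\label{stir}
|\Gamma(1+it)|^2=\frac{\pi t}{\sinh\pi t},\qquad|\Gamma(k+it)|\asymp(1+|t|)^{k-1/2}e^{-\pi|t|/2}.
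\end{equation}

\begin{proof}[Proof of Lemma \ref{L1}]
In (i), the Laplace transform of $\psi$ vanishes on $(0,\infty)$. For (ii), a Gamma variable with shape $\beta<k$ is the product of one with shape $k$ and an independent Beta$(\beta,k-\beta)$ variable. Hence $G$ is a scale mixture of the Gamma law with shape $k$, which gives the second bound. The tail of that law is $\Gamma(k)^{-1}z^k\int_1^\infty t^{k-1}e^{-zt}dt$. It satisfies the first bound, which is preserved under scaling and mixing.
\end{proof}

\begin{lemma}\label{Ltwo}
Let $f_1$ be the density of $Y$ under $F_W(\cdot\,;\alpha_1,c_1)$, with parameters allowed in \eqref{risk}. Let $j\in\{1,k\}$, $A\ge9/10$, $y_1\in\RR$ and $q=f+\frac\eps2\kappa_j*\pi_0(\cdot-y_1)$. Suppose that, for a real function $m$,
\[
Af_1-f=\kappa_j*m+r,\qquad\|m\|_1\le\frac\eps4,\qquad n\int\frac{r^2}q\le\frac1{16}.
\]
Then $R_n(\eps)\ge|\alpha_1-\alpha_0|/4$.
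\end{lemma}

\begin{proof}
Put $q_0=q+\kappa_j*m_+$ and $q_1=q_0+r=Af_1+\kappa_j*\{\frac\eps2\pi_0(\cdot-y_1)+m_-\}$. Their normalizations $p_0,p_1$ are of the form \eqref{model}, with contamination proportions at most $\eps$. Since $\int q_0\ge1$,
\[
\|\sqrt{p_0}-\sqrt{p_1}\|_2\le2\|\sqrt{q_0}-\sqrt{q_1}\|_2\le2\Big(\int r^2/q\Big)^{1/2}\le\frac1{2\sqrt n}.
\]
The two product laws are thus within total variation distance $1/2$. Under one of them, any given estimator errs by at least $|\alpha_1-\alpha_0|/2$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $T=t_n$. By \eqref{stir}, $T\sim L/\pi$ and $n^{-1/2}/|\Gamma(1+iT/\alpha)|\asymp r_n(\alpha)$, uniformly on $[\underline\alpha,\overline\alpha]$.

\emph{Upper bound.} Let $\eps'\le\eps$ be the true proportion. For $t\in\{T,T+1\}$, write
\[
M_n(t)=(1-\eps')c^{-it/\alpha}\Gamma(1+it/\alpha)(1+Z_t).
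\]
The variance of $M_n(t)$ is at most $1/n$. By \eqref{two}, the contaminant contributes at most $n^{-1/2}$ to its mean. Hence $E|Z_t|^2\le Cr_n(\alpha)^2$. By \eqref{stir}, the right side of \eqref{mellin} equals the left side at the true $\alpha$, multiplied by $|1+Z_T|^2/|1+Z_{T+1}|^2$. The logarithmic derivative of the left side with respect to $1/\alpha$ tends uniformly to $\pi$. Therefore
\[
|\hat\alpha_n-\alpha|\le C(|Z_T|+|Z_{T+1}|)
\]
when both $|Z_t|\le1/2$. Otherwise the same bound holds because $\hat\alpha_n$ is bounded. Finally, $r_n(\alpha)\asymp r_n(\alpha_0)$ for $|\alpha-\alpha_0|\le1/L$.

\emph{Lower bound.} Let $\Delta=\delta n^{-1/2}/|\wh f(T)|$, and let $\Psi$ be the digamma function. Take $\wh f_1(t)=e^{it\mu}\Gamma(1+it(\theta+\Delta))$, with
\[
\mu=-\int_\theta^{\theta+\Delta}\Re\Psi(1+iTs)\,ds,\qquad\ln A=T\int_\theta^{\theta+\Delta}\Im\Psi(1+iTs)\,ds.
\]
Then $A\wh f_1=e^\Lambda\wh f$, where
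\[
\Lambda(t)=\ln A+it\mu+it\int_\theta^{\theta+\Delta}\Psi(1+its)\,ds,\qquad\Lambda(\pm T)=0.
\]
For fixed $j>0$ we have $\Psi(j+it)=\ln(1+|t|)+O(1)$ and $t\Psi'(j+it)=O(1)$. Consequently $\mu\to0$, $A\to1$, and
\begin{equation}\label{Lam}
|\Re\Lambda'(t)|\le C\Delta,\qquad|\Lambda'(t)|\le C\Delta\Big(1+\Big|\ln\frac{1+|t|}{1+T}\Big|\Big).
\end{equation}
With $D=1+\big||t|-T\big|$, it follows that $e^\Lambda-1$ and its derivative are bounded by $C\Delta D^2e^{C\Delta D}$.

Let $\chi$ be the even function that equals one on $[0,T]$, vanishes beyond $T+1$, and is linear in between. Define real functions $m$ and $r$ by
\begin{equation}\label{mr}
\wh m=\chi\,(e^\Lambda-1)\wh f/\wh\kappa_k,\qquad\wh r=(1-\chi)(e^\Lambda-1)\wh f.
\end{equation}
Then $Af_1-f=\kappa_k*m+r$. By \eqref{stir},
\begin{align*}
|\wh f/\wh\kappa_k|(t)&\le CD^ke^{-\pi(1-\theta)D/2}\sqrt n\,|\wh f(T)|,&&|t|\le T+1,\\
|\wh f(t)|&\le CDe^{-\pi\theta D/2}|\wh f(T)|,&&|t|\ge T.
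\end{align*}
The logarithmic derivatives of $\wh f$ and $\wh\kappa_k$ are $i\theta\ln T+O(D)$ and $i\ln T+O(D)$. Put $y_0=(\theta-1)\ln T$ and $y_1=\theta\ln T$. Plancherel's theorem, applied to $e^{-ity_0}\wh m$, $e^{-ity_1}\wh r$ and their derivatives, gives
\[
\int m^2\br{y-y_0}^2dy\le C\delta^2,\qquad\int r^2\br{y-y_1}^2dy\le C\delta^2/n.
\]
Thus $\|m\|_1\le C\delta$ and $n\int r^2/q\le C\delta^2/\eps$. For small $\delta$, Lemma \ref{Ltwo} yields $R_n(\eps)\ge\Delta/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
As $\GG_1\subset\GG_k$, we may take $k=1$.

(i) Repeat the last construction with $\theta=1$, $T=L$, $\Delta=\delta/L$ and $A=1$, keeping the formula for $\mu$. Let $\chi$ now decrease linearly on $[L,2L]$. We have $\Lambda(0)=0$, and \eqref{Lam} gives $\int_{-2L}^{2L}|\Lambda'|^2\le C\delta^2/L$. Hence $|\Lambda|\le C\delta$ on $[-2L,2L]$. Since $\wh f=\wh\kappa_1$, \eqref{mr} gives $\|\wh m\|_2^2\le C\delta^2L$ and $\|\wh m'\|_2^2\le C\delta^2/L$. By the Cauchy--Schwarz inequality,
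\[
\|m\|_1^2\le\frac\pi L\int m^2(1+L^2y^2)\,dy\le C\delta^2.
\]
Also $\int r^2\br y^2dy\le n^{-\pi+o(1)}$ by \eqref{stir}. Lemma \ref{Ltwo} applies with $y_1=0$.

(ii) For $\alpha<1$, let $s_\alpha$ be the positive stable density with Laplace transform $e^{-x^\alpha}$. By Fourier inversion and Scheff\'e's lemma, $d=\frac12\|s_\alpha-s_{\alpha_0}\|_1\to0$ as $\alpha\to\alpha_0$. Consider the mixture of exponential laws whose rate has density $\max(s_\alpha,s_{\alpha_0})/(1+d)$. It has both representations, with contamination proportion $d/(1+d)$.
\end{proof}

The remaining two theorems rest on four lemmas. From now on $\alpha_0>1$. Put $\omega(\zeta)=1-2|\arg\zeta|/\pi$. This function is superharmonic on $\HH$, and $\omega(\zeta)\le\Re\zeta/|\zeta|$. The harmonic measure of $[\xi,\infty)$ in $\HH\setminus[\xi,\infty)$ is $\frac2\pi\Re\arcsin(\zeta/\xi)$. We also need
\[
u(z)=\frac2\pi\Re\Big\{\sqrt{z^2-1}+\arcsin\frac1z\Big\},\qquad z\in\HH\setminus(0,1].
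\]
This function is harmonic. It extends continuously by $1$ to $(0,1]$ and by $0$ to the punctured imaginary axis, and
\begin{equation}\label{du}
\frac{\partial u}{\partial\ln|z|}=\frac2\pi\Re\sqrt{z^2-1},\qquad\frac{\partial u}{\partial\arg z}=-\frac2\pi\Im\sqrt{z^2-1}.
\end{equation}
So $u$ increases along rays, decreases strictly in $|\arg z|$, and exceeds one on $(1,\infty)$. The sign of its normal derivative on $(0,1)$ shows that it is superharmonic on $\HH$. The function $u(z)-\frac2\pi\Re z$ is bounded, and it is nonnegative by the minimum principle.

\begin{lemma}\label{Lobs}
For $0\le a\le1/2$, the function $U_a$ is superharmonic, symmetric about the real axis, nondecreasing along rays, and uniformly continuous as a function of $\ln\zeta$. Moreover,
\begin{equation}\label{Ub}
a+\max\Big\{\Big(\frac12-a\Big)\omega(\zeta),\ \frac{\Re\arcsin\zeta}{2\pi}\Big\}\le U_a(\zeta)\le a+\frac{1-a}2\,\omega(\zeta).
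\end{equation}
The function $V=U_{1/2}-1/2$ satisfies $V(\zeta)/\Re\zeta\to2K/\pi$ as $\zeta\to0$ in $\HH$.
\end{lemma}

\begin{proof}
The right side of \eqref{Ub} belongs to the family in \eqref{obst}. The left inequality follows from the minimum principle, because $N_a\ge1/2$ on $(0,\infty)$ and $N_a\ge a+1/4$ on $[1,\infty)$.

The family is invariant under reflection. If it contains $W$, then it contains $W(e^t\cdot)$ for $t\ge0$, and $W(e^t\cdot)+\alpha_0|t|$ for all real $t$. Hence $U_a$ is symmetric, and along each ray it is nondecreasing and Lipschitz in $\ln|\zeta|$. By the Brelot--Cartan theorem, its lower regularization is superharmonic and agrees with it off a polar set. Both functions are continuous along rays, so they agree everywhere.

By Poisson modification, $U_a$ is harmonic in each open quadrant. In the variable $\ln\zeta$ a quadrant is a strip, in which $U_a$ is bounded and Lipschitz in the horizontal direction. It is therefore the Poisson integral of Lipschitz boundary values, and so it is uniformly continuous there. A superharmonic function is the limit of its area means, so on $(0,\infty)$ these boundary values are the values of $U_a$. This proves uniform continuity. A further Poisson modification shows that $U_a$ is harmonic near each $\xi>0$ with $U_a(\xi)>N_a(\xi)$.

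The function $V$ is the least nonnegative superharmonic majorant of $M(\xi)=\frac12\min(\xi^{\alpha_0},\frac12)$. For $t\ge1$, the function $t^{\alpha_0}V(\cdot/t)$ is another such majorant, so $V(t\xi)\le t^{\alpha_0}V(\xi)$. Also $V\le1/4$. Hence the contact set $\{V=M\}$ is nonempty and contains $t\xi$ whenever it contains $\xi$. By \eqref{Ub} and $\alpha_0>1$, it omits all small $\xi$. It is thus a half-line $[\xi_*,\infty)$ with $\xi_*>0$.

Let $V_\xi$ be the bounded harmonic function on $\HH\setminus[\xi,\infty)$ with boundary values $M$ on the slit and $0$ on the imaginary axis. Then $V\ge V_\xi$ for every $\xi$, and $V=V_{\xi_*}$. The map $w\mapsto\xi\sin w$ sends the strip $0<\Re w<\pi/2$ onto the slit half-plane. The Poisson formula for the strip gives
\[
V_\xi(\xi\sin x)=\frac1\pi\int_\RR\frac{\sin2x}{\cosh2t+\cos2x}\,M(\xi\cosh t)\,dt,\qquad0<x<\pi/2.
\]
By Schwarz reflection, $V_\xi(\zeta)/\Re\zeta$ has a limit at the origin. The formula shows that this limit is $\frac2{\pi\xi}\int_0^\infty M(\xi\cosh t)\cosh^{-2}t\,dt$. It is largest at $\xi_*$, where it equals $2K/\pi$ by \eqref{K}.
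\end{proof}

\begin{lemma}\label{Llim}
Let $\phi_n$ be holomorphic on $\HH$ and $\lambda_n\to\infty$. Suppose that $\lambda_n^{-1}\ln|\phi_n|$ is bounded above on compact sets, uniformly in $n$. Put
\[
[\phi](\zeta)=\limsup_{n\to\infty,\ \zeta'\to\zeta}\lambda_n^{-1}\ln|\phi_n(\zeta')|.
\]
Then $[\phi]$ is subharmonic or identically $-\infty$, and $[\phi']\le[\phi]$. For real $\zeta$, the upper limit may be taken over real $\zeta'$ only.
\end{lemma}

\begin{proof}
The function $[\phi]$ is upper semicontinuous by construction, and it inherits the sub-mean inequality by Fatou's lemma. The second claim follows from Cauchy's estimate. For the third, apply the two-constants theorem in the two half-discs of radius $\delta$ centred at $\zeta$. At points within $\delta^2$ of $\zeta$, the diameter has harmonic measure $1-O(\delta)$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

For a law \eqref{tail}, let $\Delta$ be the distance between $(A,c,\alpha)$ and $(A^*,c^*,\alpha^*)$, and put
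\[
s(z)=Ae^{-cz^\alpha}-A^*e^{-c^*z^{\alpha^*}},\qquad g=\eps^*\bar G^*-\eps\bar G,\qquad h=s-g.
\]
On any nondegenerate compact interval $I\subset(0,\infty)$, the map $(A,c,\alpha)\mapsto\ln A-cx^\alpha$ is injective. Its differential is also injective, because $1$, $x^\alpha$ and $x^\alpha\ln x$ are linearly independent. By compactness of $\KK$,
\begin{equation}\label{bilip}
\Delta\le C_I\sup_I|s|.
\end{equation}

\begin{lemma}\label{Lfit}
Let $E_n$ be the event that $\sup_x|\bar P_n(x)^{1/2}-\bar P(x)^{1/2}|<L/\sqrt n$. Its complement has probability $O(n^{-2})$. For large $n$, uniformly over the laws \eqref{tail}, we have on $E_n$
\begin{equation}\label{fit}
\eps^*\le\eps+\frac1n,\qquad|h(x)|\le4L\Big(\frac{\bar P(x)}n\Big)^{1/2}+\frac{4L^2}n\quad(x>x_0),\qquad\Delta\le L^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
A binomial proportion $\hat p$ satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-nt^2}$ \citep{Oka}. After the quantile transformation, apply this at the levels $p=j/n$ and interpolate by monotonicity. This bounds the probability of $E_n^c$ by $2ne^{-(L-2)^2}$. On $E_n$ the true parameters satisfy \eqref{band}, which gives the first two inequalities.

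For the third, fix $\nu\in(1/\underline\alpha,1)$. By \eqref{two}, $g(z^\nu)$ is bounded by a constant on $\HH$. For $x\ge R:=CL^{1/(\nu\underline\alpha)}$ we have $|s(x^\nu)|\le1/n$, and hence $|g(x^\nu)|\le n^{-1/3}$. The two-constants theorem in $\HH\setminus[R,\infty)$ gives $|g|\le Ce^{-\delta L/R}$ on $I=[x_0+1,x_0+2]$. Here $L/R$ grows like a positive power of $L$. Now apply \eqref{bilip} to $s=g+h$.
\end{proof}

The last lemma constructs contaminants that imitate a given function. Let $S=\{w:|\Im w|<\pi/2\}$, which we identify with $\HH$ through $z=e^w$. Put
\[
q=f+\frac\eps2\,\kappa_1*\pi_0,\qquad Q(y)=\frac12\min\Big(e^{\alpha_0y},\ln\frac1\eps\Big).
\]
Using $q\ge f$ where $e^{\alpha_0y}\le\ln(1/\eps)$, and $q\ge\delta\eps\br y^{-2}$ elsewhere, we obtain
\begin{equation}\label{qb}
1/q(y)\le C\br y^2(1+e^{-y})^{\alpha_0}e^{2Q(y)}.
\end{equation}

\begin{lemma}\label{Lmask}
Let $n^{-1/2}\le\eps\le1$. Let $W\ge0$ be superharmonic on $S$, with $W\ge\ln(\eps\sqrt n)+Q$ on $\RR$. Let $F$ be locally Lipschitz on $S$ and real on $\RR$, and suppose that, with respect to area measure,
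\begin{equation}\label{hyp}
\int_S\Big(|F|^2+|\bar\partial F|^2e^{2W}|1+e^{-w}|^{\alpha_0}\Big)\br w^6\le\eps^2\rho^2.
\end{equation}
Then there is a real function $m$ with
\[
\|m\|_1\le CL\rho\eps,\qquad n\int_\RR\frac{(F-\kappa_1*m)^2}q\le CL^2\rho^2.
\]
\end{lemma}

\begin{proof}
We use Theorem 4.4.2 of \citet{Hor}. In one variable it states that, for $\varphi$ subharmonic on a plane domain and $\int|F_1|^2e^{-\varphi}<\infty$, the equation $\bar\partial v=F_1$ has a solution with $\int|v|^2e^{-\varphi}\br w^{-4}\le\int|F_1|^2e^{-\varphi}$. Take $F_1=\bar\partial F$ and
\[
\varphi=-2W-\alpha_0\ln|1+e^{-w}|-6\ln|w+2i|,
\]
whose last two terms are harmonic on $S$. Then $F_0=F-v$ is holomorphic, and
\begin{equation}\label{hor}
\int_S\big(|v|^2+|\bar\partial v|^2\big)e^{2W}|1+e^{-w}|^{\alpha_0}\br w^2\le C\eps^2\rho^2.
\end{equation}

We first restrict $v$ to $\RR$. The function $\ln(\eps\sqrt n)+Q$ takes values in $[0,L]$ and has Lipschitz constant at most $\alpha_0L$. In each half of $S$, the function $W$ dominates its Poisson integral. Hence
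\[
W(y+it)\ge\ln(\eps\sqrt n)+Q(y)-CL|t|^{1/2}.
\]
Divide $\RR$ into intervals $I$ of length $L^{-2}$, and let $B_I$ be the concentric square of side $2L^{-2}$. For compactly supported functions, the $L^2$-norms of the gradient and of $2\bar\partial$ are equal. Applying this to $v$ times a cutoff, together with the trace inequality, gives
\[
\int_I|v|^2\le CL^2\int_{B_I}\big(|v|^2+|\bar\partial v|^2\big).
\]
On $B_I$ we have $W\ge\ln(\eps\sqrt n)+\max_IQ-C$. Summing over $I$ and using \eqref{qb} and \eqref{hor}, we obtain $n\int_\RR|v|^2/q\le CL^2\rho^2$.

It remains to approximate $F_0$ by a signed mixture. As $W\ge0$ and $|1+e^{-w}|\ge1$ on $S$, we have $\int_S|F_0|^2\br w^2\le C\eps^2\rho^2$. Plancherel's theorem on horizontal lines and \eqref{stir} give
\[
\int_S|F_0|^2=\frac1{2\pi}\int|\wh F_0(t)|^2\,\frac{\sinh\pi t}t\,dt=\frac12\int|\wh F_0/\wh\kappa_1|^2,
\]
and the same holds for $wF_0(w)$. So $\wh F_0/\wh\kappa_1$ and $\wh F_0'/\wh\kappa_1$ have $L^2$-norms at most $C\eps\rho$. Let $\chi$ be the cutoff from the proof of Theorem \ref{T2}, and put $\wh m=\chi\wh F_0/\wh\kappa_1$. Since $|\wh\kappa_1'/\wh\kappa_1|\le CL$ on the support of $\chi$,
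\[
\|m\|_1\le C(\|\wh m\|_2+\|\wh m'\|_2)\le CL\eps\rho,\qquad\int_\RR|F_0-\kappa_1*m|^2\br y^2\le C\eps^2\rho^2Ln^{-\pi}.
\]
Since $q\ge\delta\eps\br y^{-2}$, the second bound is negligible. Finally, replace $m$ by its real part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{The exponent.} Put $\eta=1/2-a$. By \eqref{Ub}, $U_a\ge1/2-\theta\eta$ for $|\arg\zeta|\le\pi\theta/2$. Following a small circular arc gives $\gamma(a)\ge1/2-\theta\eta$, which is the second relation in \eqref{props}. In particular $\gamma(a)>a$. The first relation follows since $U_0=\omega/2$.

By \eqref{Ub} again, $U_a(\zeta)\ge a+\delta|\zeta|$ in the same sector when $|\zeta|\le1$. If $r=\eta/\delta\le1$, then $U_a\ge1/2$ on $(0,r]$ and on the arc of radius $r$ up to the ray. Hence $\gamma(a)\ge1/2-(\eta/\delta)^{\alpha_0}$. For $\eta/\delta>1$ this bound is trivial.

For the converse, let $r=\delta\eta$ with a new small $\delta$, and put
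\[
W(\zeta)=a+\big(\eta+\tfrac34r^{\alpha_0}\big)u(\zeta/r).
\]
If $\xi^{\alpha_0}\le\frac32r^{\alpha_0}$, then $W(\xi)\ge N_a(\xi)$ because $u\ge1$ on the axis. For larger $\xi$ we have $u(\xi/r)\ge1+\xi/(Cr)$, so $W(\xi)\ge1/2+\xi/(C\delta)\ge N_a(\xi)$. Thus $U_a\le W$. Choose $\phi_0\in(0,\pi\theta/2)$ with $\cos(\alpha_0\phi_0)=7/8$, and consider the sector $\{|\zeta|<r,\ |\arg\zeta|<\phi_0\}$. By \eqref{du}, $u(\zeta/r)\le1$ on its arc, and $u(\zeta/r)\le u(e^{i\phi_0})<1$ on its sides. For small $\delta$, it follows that $W-\Re\zeta^{\alpha_0}\le1/2-r^{\alpha_0}/8$ on both. Hence $\gamma(a)\le1/2-r^{\alpha_0}/8$, and \eqref{props} is proved.

\emph{Upper bound.} Fix $\ell<\gamma(a)$. By Lemma \ref{Lfit}, it suffices to show that $\Delta\le n^{-\ell}$ on $E_n$ for large $n$. Suppose that this fails along a sequence of laws and samples. Regard $s,g,h$ as functions of $\zeta=z/\sigma$, where $\sigma=(L/c)^{1/\alpha}$. Put
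\[
\beta_0=\ln(A/A^*),\quad\beta_1=L\ln(c^*\sigma^{\alpha^*}/L),\quad\beta_2=L(\alpha^*-\alpha),\quad\beta=\max_j|\beta_j|.
\]
Then $\Delta/C\le\beta\le CL^2\Delta\to0$, and $s=A\beta\,p_n(\zeta)e^{-L\zeta^\alpha}$ with
\[
p_n(\zeta)=\beta^{-1}\Big(1-\exp\big\{-\beta_0-L\zeta^\alpha\big(e^{(\beta_1+\beta_2\ln\zeta)/L}-1\big)\big\}\Big).
\]
Along a subsequence, $p_n$ converges locally uniformly to $p(\zeta)=b_0+\zeta^{\alpha_0}(b_1+b_2\ln\zeta)$, where $\max_j|b_j|=1$. The zeros of $p$ are therefore isolated.

The operator $\mathcal Dg=p_ng'-(p_n'-L\alpha\zeta^{\alpha-1}p_n)g$ annihilates $s$, and its coefficients are $O(L)$ on compact sets. Put $\phi_n=\mathcal Dg=-\mathcal Dh$, and apply Lemma \ref{Llim} with $\lambda_n=L$. By \eqref{two} and \eqref{fit},
\[
[\phi]\le[g]\le-a\ \text{ on }\HH,\qquad[\phi]\le[h]\le-N_a\ \text{ on }(0,\infty).
\]
The second bound uses $x_0/\sigma\to0$. The definition \eqref{obst} now gives $[\phi]\le-U_a$. Since $\beta\ge n^{-\ell}/C$,
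\[
|(g/s)'|=\Big|\frac{\phi_n}{p_ns}\Big|\le n^{\ell+\Re\zeta^{\alpha_0}-U_a(\zeta)+o(1)}\to0,
\]
uniformly on compact subsets of the connected open set $\Omega'=\Omega_\ell\setminus\{p=0\}$.

The set $\Omega'$ contains a small $\xi_0>0$ with $N_a(\xi_0)-\xi_0^{\alpha_0}>\ell$. At this point $h/s\to0$, so $g/s\to1$. On the other hand, $\Omega_\ell$ is open and meets the ray in \eqref{gamma}, so it contains a point with $\Re\zeta^{\alpha_0}<0$. The function $U_a-\Re\zeta^{\alpha_0}$ increases outwards along the ray through that point. Hence $\Omega'$ contains a point $\zeta_1$ with $\Re\zeta_1^{\alpha_0}<-1$. There $g$ is bounded and $|s|\to\infty$, so $g/s\to0$. Integrating $(g/s)'$ along a path from $\xi_0$ to $\zeta_1$ in $\Omega'$ gives a contradiction.

\emph{Lower bound.} Fix $\gamma(a)<\ell<\ell'<1/2$. By symmetry, $\Omega_\ell$ lies in the sector $|\arg\zeta|<\pi\theta/2$. It is also bounded. Indeed, $\Re\zeta^{\alpha_0}\le1$ on $\Omega_\ell$, so along an unbounded sequence in $\Omega_\ell$ we would have $|\arg\zeta|\to\pi\theta/2$. Moving to the ray along a circular arc decreases $\Re\zeta^{\alpha_0}$ and changes $U_a$ by $o(1)$. This would give $\gamma(a)\ge\ell$.

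Write $z=e^w=L^\theta\zeta$, and let $\Omega\subset S$ correspond to $\Omega_\ell$. Put $\chi(w)=(1-L\operatorname{dist}(w,\Omega))_+$. On the support of $\chi$ we have $|z|\le CL^\theta$ and $\Re z^{\alpha_0}\ge-C$. By uniform continuity, $U_a(\zeta)-\Re\zeta^{\alpha_0}=\ell+o(1)$ on the support of $\bar\partial\chi$. Let $f_1$ correspond to the parameters $(\alpha_0+n^{-\ell'},1)$. Differentiating in $\alpha$ gives, on the support of $\chi$,
\[
|f_1(w)-f(w)|\le Cn^{-\ell'}L\br w\,|z|^{\alpha_0}\exp\{-\Re z^{\alpha_0}\}.
\]
Apply Lemma \ref{Lmask} with $\eps=\eps_n$ and
\[
F=\chi\,(f_1-f),\qquad W=L\{U_a(\zeta)-a\}+2|aL+\ln\eps_n|.
\]
The last term is $o(L)$, and it ensures that $W\ge\ln(\eps_n\sqrt n)+Q$ on $\RR$. The factor $|z|^{\alpha_0}$ makes the integrals in \eqref{hyp} converge as $\Re w\to-\infty$. The first term there contributes at most $n^{-2\ell'+o(1)}$, and the second at most $n^{2(\ell-a-\ell')+o(1)}$. As $\ell>a$, we may take $\rho=n^{\ell-\ell'+o(1)}$. We obtain $m$ with $\|m\|_1=o(\eps_n)$ and $n\int(F-\kappa_1*m)^2/q\to0$.

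At a real point $x=e^y=L^\theta\xi$ with $\chi<1$, we have $N_a(\xi)-\xi^{\alpha_0}\le\ell$, because this function decreases and $U_a\ge N_a$. At such points,
\[
|f_1-f|\le Cn^{-\ell'}x^{3\alpha_0}e^{-x^{\alpha_0}},\qquad n/q\le\br y^2n^{2N_a(\xi)+o(1)}.
\]
Hence $n\int(1-\chi)^2(f_1-f)^2/q\le n^{2(\ell-\ell')+o(1)}\to0$. Lemma \ref{Ltwo} gives $R_n(\eps_n)\ge n^{-\ell'}/4$ for large $n$. Let $\ell'\downarrow\gamma(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The risk is nondecreasing in $\eps$ and $J(\infty)=0$, so it suffices to treat $b<\infty$. Put $\lambda_n=L^{1-\theta}$, $\eta_n=\ln(\eps_n\sqrt n)$ and $x_b=b/K=\tau^\theta$.

\emph{Upper bound.} We may enlarge $\eps_n$ so that $\eta_n\ge0$. Consider any sequence of admissible laws and samples in $E_n$, and rescale $x$ so that the true $c$ equals one. We first prove that
\begin{equation}\label{super}
\Delta\le CL^2n^{-1/2},\qquad g=o(n^{-1/2})\ \text{ uniformly on compact subsets of }(x_b,\infty).
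\end{equation}

By \eqref{bilip} and \eqref{fit}, $\Delta\le CL^2\eps_n$. The gradient of $Ae^{-cx^\alpha}$ with respect to the parameters is at most $Ce^{-cx^\alpha/2}$. Also, a change of order $1/L$ in $(c,\alpha)$ alters $\min(cx^\alpha,L)$ by $O(\ln L)$, uniformly in $x$. Together with \eqref{fit}, these facts give
\[
|g(x)|\le|s(x)|+|h(x)|\le L^C\eps_n\exp\big\{-\tfrac12\min(x^{\alpha_0},L/2-\eta_n)\big\},\qquad x>0.
\]
The function $g_1(z)=g(z^{1-1/L})$ obeys the same bound with a larger $C$. By \eqref{two}, it also satisfies $|g_1|\le L^C\eps_n$ on all of $\HH$. Therefore $\ln(L^C\eps_n/|g_1|)$ is nonnegative and superharmonic, unless $g\equiv0$. On the axis it dominates $(L-2\eta_n)M(x/L^\theta)$, with $M$ as in the proof of Lemma \ref{Lobs}. So it dominates $(L-2\eta_n)V(z/L^\theta)$ on $\HH$. By Lemma \ref{Lobs}, the function $v=[g/\eps_n]$ of Lemma \ref{Llim} satisfies
\[
v(z)\le-\frac{2K}\pi\Re z.
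\]
Thus $g=o(n^{-1/2})$ on compact subsets of $(\pi x_b/2,\infty)$. By \eqref{bilip} this gives the first part of \eqref{super}, and for $b=0$ it gives the second part too.

Let $b>0$. We now know that $|g|\le CL^2n^{-1/2}$ on the whole axis, so $v\le-b$ there. Compare the nonnegative superharmonic function $-v-\frac{2K}\pi\Re z$ with $b\,u(z/x_b)-\frac{2K}\pi\Re z$. The latter is bounded and harmonic on $\HH\setminus(0,x_b]$, and it vanishes on the imaginary axis. It does not exceed the former on $(0,x_b]$. The minimum principle gives $v\le-b\,u(\cdot/x_b)$, which is less than $-b$ on $(x_b,\infty)$. This proves \eqref{super}.

Let $\eps$ be the true proportion. Integration by parts yields
\[
\frac{\tilde\alpha_n-\alpha^*}{\alpha^*}=\int\psi^*d(P_n-P)+(1-\eps)\int\psi^*dF_W(\cdot\,;\alpha,1)-\int(\psi^*)'g\,dx.
\]
The supports of $\psi^*$ eventually lie in a fixed compact subset of $(x_b,\infty)$, so the last term is $o(n^{-1/2})$. By \eqref{psi} and Taylor's formula at $(\alpha^*,c^*)$, the middle term is $(\alpha-\alpha^*)/\alpha^*+O(\Delta^2+\eps_n\Delta)$. The function $\psi^*(x)-\psi(x^\alpha)$ has total variation $O(\Delta)$, and $\sup|\bar P_n-\bar P|\le2L/\sqrt n$. Hence, uniformly on $E_n$,
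\[
\tilde\alpha_n-\alpha=\alpha\int\psi(x^\alpha)\,d(P_n-P)(x)+o(n^{-1/2}).
\]
The estimator is bounded, $E_n^c$ has probability $O(n^{-2})$, and $\eps_n\to0$. The limits of the distribution and of the mean squared error follow. In $L^2((\tau,\infty),e^{-t}dt)$, the least squared norm under the three constraints \eqref{psi} is $1/J(\tau)$. Since $C_c^\infty(\tau,\infty)$ is dense in this space, $\inf_\psi\sigma_\psi^2=\alpha_0^2/J(\tau)$.

\emph{Lower bound.} For $b=0$ this is the classical bound in the uncontaminated model, so let $b>0$. Fix $x'<x_b$ and a real $\phi\in C_c^\infty(-\infty,\ln x')$. We claim that there is a real $m=m_n$ with
\begin{equation}\label{free}
\|m\|_1=o(\eps_n),\qquad\int\frac{(\phi f-\sqrt n\,\kappa_1*m)^2}q\to0.
\end{equation}

Put $W_1(z)=\eta_nu(z/x')$ and $W_2(z)=\eta_n\omega(z)+LV(z/L^\theta)$. For fixed $R$ and $R/2\le|z|\le R$, Lemma \ref{Lobs} gives
\[
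W_1\ge\Big(\frac{2b}{\pi x'}+o(1)\Big)\lambda_n\Re z,\qquad W_2\le\Big(\frac{2b}R+\frac{2K}\pi+o(1)\Big)\lambda_n\Re z.
\]
As $b/x'>K$, we can fix $R>x'$ so that $W_2\le W_1$ in this region for large $n$. Let $W=R^{\alpha_0}+\min(W_1,W_2)$ for $|z|<R$, and $W=R^{\alpha_0}+W_2$ elsewhere. Then $W$ is nonnegative and superharmonic, and $W\ge\eta_n+Q$ on the axis.

For an integer $j$ and a smooth cutoff $\chi$ that is supported in $(-1,1)$ and equals one near zero, put
\[
F(y+it)=n^{-1/2}\chi(t)\sum_{l=0}^j(\phi f)^{(l)}(y)\frac{(it)^l}{l!}.
\]
Then $|\bar\partial F|\le Cn^{-1/2}|t|^j$. By \eqref{du}, $W\le C+\eta_n(1-\delta|t|)$ on the support of $F$. Since $e^{2\eta_n}=n\eps_n^2$, condition \eqref{hyp} holds with $\rho^2=C(e^{-2\eta_n}+\eta_n^{-2j-1})$. For large $j$ we have $L\rho\to0$, and Lemma \ref{Lmask} gives \eqref{free}.

Fix $H>0$ and $d_0,d_1\in\RR$. For $|t|\le H$, let $f_t$ be the density of $Y$ for $\alpha=\alpha_0+t/\sqrt n$ and $\ln c=d_1t/\sqrt n$, and put
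\[
q_t=f_t+\kappa_1*\Big(\frac{\eps_n}2\pi_0+H|m|-tm\Big).
\]
For large $n$, the normalization of $q_t$ is admissible in $R_n(\eps_n)$. Where $f\ge q/2$, we have $|y|\le CL$ and $e^{\alpha_0y}\le CL$, so $f_t/f\to1$ there. Hence $q_t\ge q/4$ everywhere.

Let $I_n(t)$ be the Fisher information of $n$ observations from the normalized path. It is $n$ times the variance of $\partial_tq_t/q_t$. Since $\int q_t\ge1$,
\[
I_n(t)\le\int\frac{(\sqrt n\,\partial_tq_t-d_0q_t)^2}{q_t}.
\]
The function inside the square equals
\[
(\sqrt n\,\partial_tf_t-d_0f_t-\phi f)+(\phi f-\sqrt n\,\kappa_1*m)-d_0(q_t-f_t).
\]
The last two terms tend to zero in $L^2(dy/q_t)$, by \eqref{free} and because $\int(q_t-f_t)\le\eps_n$. For the first term we use $q_t\ge f_t$. With $Z=e^{\alpha_0Y}$, which is standard exponential under $f$, we get
\[
\limsup_n\sup_{|t|\le H}I_n(t)\le I:=E_f\Big[\big\{\theta+\theta(1-Z)\ln Z+d_1(1-Z)-d_0-\phi(Y)\big\}^2\Big].
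\]
The van Trees inequality \citep{GLe}, with prior density $H^{-1}\cos^2(\pi t/2H)$ on $[-H,H]$, gives
\[
\liminf_n nR_n(\eps_n)^2\ge\frac1{I+\pi^2/H^2}.
\]
Choose $d_0,d_1$ so that the event $\{Z>\tau\}$ contributes $\theta^2J(\tau)$ to $I$. By taking $x'$ close to $x_b$ and choosing $\phi$ suitably, we can make the contribution of $\{Z\le\tau\}$ arbitrarily small. Letting $H\to\infty$ completes the proof.
\end{proof}

\end{document}
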